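# Visibility maintenance on arbitrary sensing graphs: an exact criterion for identical Dubins-like vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the sensing graphs on which identical forward-moving vehicles of bounded curvature can maintain visibility forever behind an uncooperative leader. Each link requires one robot to keep another in a forward-looking footprint, with bounded relative heading. The footprint is symmetric and convex, apart from an optional minimum range. The initial configuration may be chosen, and occlusions are ignored. When all links have the same visibility set, the problem is solvable if and only if the cycle *imbalance* of the graph is at most an explicit number $\Lambda$ computed from that set. In that case the robots succeed by driving in single file, without communication. Otherwise one fixed manoeuvre of the leader defeats every controller, even a centralized one that knows the manoeuvre in advance. If the directions of the links may be chosen, a connected topology is feasible exactly when its circular chromatic number is at most $1+\Lambda$. For box-shaped visibility sets, we partly extend the criterion to independent bounds on speed and turning rate. For boxes with heading bound $\pi/2$, we also find the exact maximum length of a chain of arbitrarily agile followers.

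*Keywords:* Visibility maintenance; Robotic networks; Dubins vehicles; Input constraints; Circular colouring

## 1 Introduction

### 1.1 Problem description and motivation

A team of robots travels behind a leader whose motion it does not control. The robots can only move forward, along paths of bounded curvature, and carry body-fixed sensors. A directed graph prescribes who must keep whom in sight. For which graphs can this be done forever?

The question comes from Morbidi, Bullo and Prattichizzo [1]. They introduced the visibility maintenance problem (VMP) for a pair of such vehicles, with network-wide visibility as one of their two motivations. They obtained sufficient conditions for a linear feedback to make a box invariant. Along a chain, these conditions require each robot to be more agile than its predecessor, and they conclude that a chain must be finite and cannot be closed. Arbitrary topologies were left open.

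Sufficient conditions cannot tell a limitation of the vehicles from a limitation of the design method. Necessary conditions are harder to obtain, because only the leader is adversarial. The other robots may cooperate, cut corners and change formation, so a network cannot be analysed as a collection of two-player games.

### 1.2 Literature review

*Surveillance games* concern two vehicles. Lewin and Olsder [2] studied a conic sensor against an agile evader. Greenfeld [3] considered two identical cars and a circular sensor. Ruiz [4] considered two identical Dubins cars and a cone, and derived the optimal strategies near the end of the game.

For *networks*, there are controllers that respect field-of-view constraints in leader-follower formations, platoons and relay chains [5,6,7]. The barrier-function design of [8] covers acyclic formation graphs, assuming that the required inputs are available. Motion feasibility was studied for equality constraints in [9], and for inequality constraints, including visibility, in [10,11]. The conditions in [10,11] are differential-algebraic inequalities to be checked along a motion. We know of no earlier necessary and sufficient condition on the graph for maintaining visibility with bounded inputs against every motion of the leader.

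Several of our ingredients are classical. Following the predecessor's trail is a standard platooning technique [12,13], and the planar reachable set of a Dubins vehicle is described in [14]. The relation between cycle imbalance and colouring is due to Minty [15], with the circular version in [16,17]. The inward drift of a towed trailer on a circle is also well known [18].

### 1.3 Original contributions

Our main result (Theorem 7) concerns identical curvature-bounded vehicles and the forward-looking visibility sets of Assumption 3. These include the box of [1] and camera sectors. If all links share one visibility set, **a network can maintain visibility by some strategy if and only if it can do so in single file**. The same holds for link-dependent sets under a compatibility condition. The many-vehicle differential game thus reduces to a shortest-path computation.

The new step is necessity. We assign to each robot a *lag* that can never decrease, in the spirit of a calibration in the calculus of variations. We then exhibit a manoeuvre along which the leader's lag is constant. Any team that keeps up with this manoeuvre yields, in the limit, a feasible single-file spacing.

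We derive three further results.

- If link directions may be chosen and the visibility set is common, feasibility depends only on the circular chromatic number (Theorem 11).
- For identical robots with the box-shaped input and visibility sets of [1], we give a sufficient and a necessary bound on the imbalance. The sufficient bound is exact on an explicit parameter range (Theorem 13).
- For the box with heading bound $\pi/2$, we find the exact maximum length of a chain whose followers are arbitrarily agile (Theorem 14).

Unlike [1], we do not ask that every initial state in the visibility set be safe. Our impossibility results therefore also apply to that stronger requirement, while our constructions start from a chosen configuration.

### 1.4 Organization

Sect. 2 recalls the graph theory that we need. Sect. 3 states the network problem and proves the main result. Sect. 4 contains the extensions, Sect. 5 numerical examples and Sect. 6 open questions. Two proofs are given in the appendices.

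## 2 Potentials with bounded differences

Let $G$ be a weakly connected directed graph on $\{0,\dots,n\}$. We call its directed edges *links*. A *cycle* $Z$ is a cycle of the underlying undirected multigraph, together with a direction of travel. Write $Z^+$ and $Z^-$ for the links that it traverses forward and backward.

**Definition 1 (Imbalance).** The imbalance of $G$ is
$$\operatorname{imb}(G)=\max_Z |Z^+|/|Z^-|\in[1,\infty].$$
It is $\infty$ if $G$ has a directed cycle, and is defined to be $1$ if $G$ has no cycle.

**Lemma 2.** Let each link $(j,k)$ carry a nonempty interval $[\lambda_{jk},\mu_{jk}]$. There are numbers $s_0,\dots,s_n$ with $s_j-s_k\in[\lambda_{jk},\mu_{jk}]$ on every link if and only if
$$\sum_{Z^+}\lambda_{jk}\le\sum_{Z^-}\mu_{jk}\quad\text{for every cycle }Z.\tag{1}$$
If all intervals equal $[\lambda,\mu]\subset(0,\infty)$, then (1) reads $\operatorname{imb}(G)\le\mu/\lambda$.

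*Proof:* The argument is standard. The differences $s_j-s_k$ have equal sums over $Z^+$ and $Z^-$, which gives necessity.

Conversely, replace each link $(j,k)$ by an edge $k\to j$ of weight $\mu_{jk}$ and an edge $j\to k$ of weight $-\lambda_{jk}$. By (1) and $\lambda_{jk}\le\mu_{jk}$, no directed cycle has negative weight. The shortest-path distances from $0$ are the required numbers. ∎

The Bellman–Ford algorithm finds these numbers, or a violated cycle, in polynomially many arithmetic operations.

## 3 The network visibility maintenance problem

### 3.1 Modeling

Identify the plane with $\mathbb C$. Robot $j\in\{0,\dots,n\}$, with $n\ge1$, has position $z_j$ and heading $\theta_j$, and obeys
$$\dot z_j=v_je^{i\theta_j},\qquad\dot\theta_j=\omega_j.\tag{2}$$
Inputs are measurable and take values in
$$\mathcal U=\{(v,\omega):\ m\le v\le1,\ |\omega|\le v\},\qquad 0<m\le1.$$
The units make the top speed and the minimum turning radius equal to $1$. For $m=1$ this is the Dubins vehicle.

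Robot $0$ is the leader. A link $(j,k)$ of $G$ means that robot $j$ watches robot $k$. We suppose that every follower has a directed path to the leader. The relative pose on a link is
$$p_{jk}=e^{-i\theta_j}(z_k-z_j),\qquad\beta_{jk}=\theta_k-\theta_j\pmod{2\pi}.$$

**Assumption 3.** Each link has a visibility set $\mathcal S=P\times[-b,b]$, with $0<b<\pi$ and
$$\emptyset\ne P=C\setminus\{|p|<\rho\}\subset\{\operatorname{Re}p>0\}.$$
Here $\rho\ge0$, and $C$ is compact, convex and symmetric about the real axis.

We omit the subscript $jk$ when discussing one link. There are two main examples.

- The *box* of [1] has $P=[d-a,d+a]\times[-a,a]$, with $d>a>0$ and $b\le\pi/2$.
- The *sector* has $P=\{\rho\le|p|\le R,\ |\arg p|\le\alpha\}$, with $\rho>0$ and $\alpha<\pi/2$.

Robots are points and do not occlude one another. As in [1], only linked robots are kept apart.

### 3.2 Problem statement

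**Problem 4 (Network VMP).** Find initial poses, and a nonanticipating rule that assigns the followers' inputs to each input of the leader, such that
$$(p_{jk}(t),\beta_{jk}(t))\in\mathcal S_{jk}$$
for all links, all $t\ge0$ and all admissible inputs of the leader.

The rule may be centralized and discontinuous, and may use unlimited memory.

### 3.3 Solution method

The point reached after a tightest left turn of length $s$ is
$$\zeta(s)=\int_0^se^{iu}\,du=\sin s+i(1-\cos s).$$
Let $h(\varphi)=\max_{p\in C}\operatorname{Re}(e^{-i\varphi}p)$ be the support function of $C$. Define
$$A=\{s\in(0,\pi):\zeta(s)\in P\},\qquad L=\min_{0\le\varphi\le\pi}\big(h(\varphi)+\varphi-\sin\varphi\big),$$
$$I=\{s\in A:\ s\le b,\ s\le L\}.$$
An *$s$-curve* is a curve of length $s$ and curvature at most $1$ that leaves the origin with heading $0$.

**Lemma 5 (Admissible spacings).** A number $s\in(0,\pi)$ belongs to $I$ if and only if the final pose of every $s$-curve lies in $\mathcal S$. The set $I$ is a compact interval, possibly empty.

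*Proof:* For $\varphi\in[0,\pi]$ put
$$H(s,\varphi)=\int_0^s\cos\big((\varphi-u)_+\big)\,du=\begin{cases}\operatorname{Re}\big(e^{-i\varphi}\zeta(s)\big),&\varphi\ge s,\\ s-\varphi+\sin\varphi,&\varphi\le s.\end{cases}$$
Since $|\zeta(s)|=2\sin(s/2)$, every $s\in I$ satisfies
$$s\le b,\qquad2\sin(s/2)\ge\rho,\qquad H(s,\cdot)\le h\ \text{ on }[0,\pi].\tag{3}$$

Assume (3). Let an $s$-curve have heading $\vartheta(u)$ and endpoint $p$. Then $|\vartheta(s)|\le b$. The angle between $\vartheta(u)$ and $\varphi$ is at least $(\varphi-u)_+$, so
$$\operatorname{Re}(e^{-i\varphi}p)\le H(s,\varphi)\le h(\varphi).$$
The same holds for the mirror curve, so $p\in C$ by symmetry. Projecting on the direction $\vartheta(s/2)$ gives
$$|p|\ge\int_0^s\cos(u-s/2)\,du=2\sin(s/2)\ge\rho.$$
The final pose therefore lies in $\mathcal S$.

Finally, suppose that all $s$-curves end in $\mathcal S$. The left turn gives $s\in A$ and $s\le b$. The curve that turns left for a length $\min(s,\varphi)$ and then goes straight gives
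$$h(\varphi)\ge H(s,\varphi)\ge s-\varphi+\sin\varphi.$$
Hence $s\le L$ and $s\in I$.

Thus (3) describes $I$. The integrand defining $H$ is nondecreasing in $u$, so $H$ is convex in $s$ and $I$ is an interval. It is compact because $P$ is a compact subset of $\{\operatorname{Re}p>0\}$. ∎

We write $I=[\lambda,\mu]$ and call
$$\Lambda=\mu/\lambda$$
the *spacing ratio* of $\mathcal S$. We set $\Lambda=0$ if $I$ is empty.

The bound by $H$ shows that an $s$-curve ends with $|\arg p|\le s/2$. For $s\le\pi/2$ it also gives $\operatorname{Re}p\ge\sin s$ and $|\operatorname{Im}p|\le1-\cos s$. These bounds and $2\sin(s/2)\le|p|\le s$ are all attained. Therefore
$$\begin{aligned}I_{\rm box}&=\{s\in(0,b]:\ \sin s\ge d-a,\ \ 1-\cos s\le a,\ \ s\le d+a\},\\ I_{\rm sector}&=\{s\in(0,b]:\ 2\sin(s/2)\ge\rho,\ \ s\le2\alpha,\ \ s\le R\}.\end{aligned}\tag{4}$$

Call a link *heading-limited* if $A\cap(b,L]\neq\emptyset$, and *range-limited* if $A\cap(L,b]\ne\emptyset$. No link is both. The visibility sets are *compatible* if the network does not contain links of both kinds. In particular, equal visibility sets are compatible.

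**Definition 6 (Test manoeuvre).** The leader moves at unit speed. For $N=1,2,\dots$ in turn, it drives $N$ full left circles of radius $1$ and then a straight segment of length $N$.

**Theorem 7 (Main result).** Let all robots have input set $\mathcal U$. Let the visibility sets satisfy Assumption 3 and be compatible. The following are equivalent.

- (a) The network VMP is solvable.
- (b) When the leader performs the test manoeuvre, some admissible motion of the followers satisfies all visibility constraints for all large $t$.
- (c) There are numbers $s_0,\dots,s_n$ with $s_j-s_k\in I_{jk}$ on every link.
- (d) Every $I_{jk}$ is nonempty and (1) holds.

In particular, if all links have the same visibility set, the network VMP is solvable if and only if
$$\boxed{\operatorname{imb}(G)\le\Lambda.}$$

*Proof:* Clearly (a) implies (b). Lemma 2 shows that (c) and (d) are equivalent.

*(c) implies (a).* Normalize $s_0=0$. Every follower has a directed path to $0$, so $s_j>0$ for $j\ge1$. Let $\sigma(t)=\int_0^tv_0$. Let $\gamma$ be the leader's path, parametrized by length and extended backward as a straight line. Set
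$$z_j(t)=\gamma\big(\sigma(t)-s_j\big),\tag{5}$$
with heading tangent to $\gamma$. Robot $j$ has speed $v_0(t)$ and curvature at most $1$, so its input lies in $\mathcal U$. The rule is nonanticipating. On a link $(j,k)$, the two robots are joined by an $(s_j-s_k)$-curve, and Lemma 5 applies.

*(b) implies (c).* Choose coordinates with $\theta_0(0)=0$, and regard all headings as continuous real functions.

*Step 1: a monotone quantity.* On a link, $\theta_k-\theta_j$ eventually stays in $[-b,b]+2\pi\mathbb Z$. Since $b<\pi$, it stays in one component of this set. The footprints are bounded and $G$ is connected. Hence all the differences $\theta_j-\theta_0$ and $z_j-z_0$ are bounded.

Define the *lag* of robot $j$ by
$$\ell_j(t)=t-\operatorname{Re}z_j-(\theta_j-\sin\theta_j).\tag{6}$$
By (2),
$$\dot\ell_j=(1-v_j)+(v_j-\omega_j)(1-\cos\theta_j)\ge0.\tag{7}$$
The leader has $v_0=1$, and at each time either $\omega_0=1$ or $\theta_0\in2\pi\mathbb Z$. So $\ell_0$ is constant. Since $\ell_j-\ell_0$ is bounded, every $\ell_j(t)$ converges as $t\to\infty$.

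*Step 2: leaving the circle.* Let $t_N$ be the start of the $N$th straight segment. Consider the shifted motions
$$z_j(t_N+t)-z_0(t_N),\qquad\theta_j(t_N+t)-\theta_0(t_N).$$
They solve (2), because $\theta_0(t_N)\in2\pi\mathbb Z$. Their lags are $\ell_j(t_N+t)-\ell_0$.

These motions are uniformly Lipschitz and bounded at $t=0$. Along a subsequence they converge locally uniformly on $\mathbb R$, and their inputs converge weak-\*. The limit is an admissible motion, since $\mathcal U$ is compact and convex and (2) is linear in the inputs.

We keep the same notation for the limit. It satisfies all visibility constraints on $\mathbb R$, and the bounds of Step 1 persist. Moreover $\theta_0(t)=\min(t,0)$, and **every lag is constant**.

By (7), $v_j=1$ almost everywhere, and $\omega_j=1$ almost everywhere on $\{\theta_j\notin2\pi\mathbb Z\}$. On the complementary set, $\dot\theta_j=0$ almost everywhere. Thus $0\le\dot\theta_j\le1$.

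As $t\to+\infty$, the heading $\theta_j$ is bounded and so converges. Its limit lies in $2\pi\mathbb Z$, since otherwise $\omega_j=1$ for all large $t$. Subtract this limit from $\theta_j$, and let $\ell_j$ denote the resulting constant lag. Now $\theta_j\le0$, $\theta_j(+\infty)=0$ and $\theta_j(-\infty)=-\infty$. On every link $\theta_k-\theta_j$ tends to $0$, and therefore
$$|\theta_k(t)-\theta_j(t)|\le b\quad\text{for all }t.\tag{8}$$

Fix a link and put $\ell=\ell_j-\ell_k$. For $\varphi\in(0,\pi]$, choose a time at which $\theta_j=-\varphi$. At that time (6) gives
$$h(\varphi)\ge\operatorname{Re}(e^{-i\varphi}p_{jk})=\operatorname{Re}(z_k-z_j)=\ell-(\theta_k-\sin\theta_k)-(\varphi-\sin\varphi).$$
Since $\theta_k\le0$, the right-hand side is at least $\ell-\varphi+\sin\varphi$. The resulting inequality extends to $\varphi=0$ by continuity. Hence
$$\ell\le L.\tag{9}$$

*Step 3: on the circle.* The function $t-\theta_j(t)$ is nondecreasing and is bounded for $t\le0$. Let $T_j$ be its limit at $-\infty$.

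The motions $z_j(t-2\pi N)$, $\theta_j(t-2\pi N)+2\pi N$ have the same lags $\ell_j$. They are bounded at $t=0$, because the leader stays on one circle at negative times. A subsequence converges to a unit-speed motion that satisfies all the constraints and has the form
$$\theta_j=t-T_j,\qquad z_j=c_j-ie^{i\theta_j},$$
for some centres $c_j\in\mathbb C$. Substitution in (6) gives $\ell_j=T_j-\operatorname{Re}c_j$.

On the fixed link put $T=T_j-T_k$ and $c=c_k-c_j$. Using (8), we obtain
$$|T|\le b,\qquad\ell=T+\operatorname{Re}c,\qquad\zeta(T)+e^{-i\theta}c\in P\ \text{ for all }\theta.\tag{10}$$
The last expression is $p_{jk}$ at the time when $\theta_j=\theta$.

*Step 4: two potentials.* Let $D$ be the closed disk with centre $\zeta(T)$ and radius $|c|$. By (10) its boundary lies in $P$, so convexity gives $D\subset C\cap\{\operatorname{Re}p>0\}$. If $\rho>0$, the connected set $\{|p|<\rho\}$ misses $\partial D$ and contains the point $0\notin D$, so it misses $D$. Hence $D\subset P$.

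The map $\zeta$ is $1$-Lipschitz and $|\ell-T|\le|c|$. Thus $\zeta(s)\in P$, and in particular $\sin s>0$, for all $s$ between $T$ and $\ell$. Since $|T|<\pi$, both numbers lie in $(0,\pi)$. We have shown that on every link
$$T_j-T_k\in A\cap(0,b],\qquad\ell_j-\ell_k\in A\cap(0,L].$$
If no link is range-limited, then $s_j=T_j$ satisfies (c). If no link is heading-limited, then $s_j=\ell_j$ does. Compatibility says that one of these cases occurs. ∎

Once the offsets $s_j$ are assigned, the law (5) needs no communication. Robot $j$ picks one robot $k$ that it watches, records its trail, and stays a length $s_j-s_k$ behind it. This uses exact relative-pose measurements and the robot's own odometry. All its other links are then maintained automatically.

**Corollary 8.** Let all links share a visibility set with $I\neq\emptyset$. Then:

1. Chains and trees of every size can be maintained.
2. No network containing a closed chain can be maintained behind a free leader.
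3. A platoon of more than $q$ robots, each watching its (up to) $q$ nearest predecessors, can be maintained if and only if $q\le\Lambda$.

*Proof:* The imbalances are $1$, $\infty$ and $q$. In the third case, the numbers $s_j=j$ give imbalance at most $q$. For $q\ge2$, the path $q,q-1,\dots,0$ and the link $(q,0)$ form a cycle that attains it. ∎

**Remark 9 (No heading bound).** Suppose that a link has no heading constraint, but that $P\subset\{|p|\le R\}$ with $R<1$. Then a heading bound holds automatically for $t\ge\pi/(2m)$.

Indeed, let $|\beta_{jk}|=\pi-2\varepsilon$ at such a time. Choose a unit vector $u$ at angle $\varepsilon$ from the heading of $j$, with $-u$ at angle $\varepsilon$ from the heading of $k$. Follow the motion forward, and also backward, until one robot has covered a length $\pi/2-\varepsilon$. On each of these two intervals, the component of $z_k-z_j$ along $u$ decreases by at least $1-\sin\varepsilon$. Hence $1-\sin\varepsilon\le R$.

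We may therefore take $b=2\arccos(1-R)$. Since $b\ge R\ge L$, the link is not heading-limited. So Theorem 7 also holds without heading constraints, for link-dependent footprints that lie strictly within one turning radius.

**Remark 10 (A small surplus of agility).** If (c) fails, the problem remains unsolvable when the followers may use inputs within distance $\varepsilon$ of $\mathcal U$, for some $\varepsilon>0$ depending on the network. Otherwise, as $\varepsilon\to0$, their responses to the test manoeuvre would have a subsequential limit satisfying (b).

## 4 Extensions and applications

### 4.1 Choosing who watches whom

Often only an undirected topology is prescribed, and either end of an edge may do the watching. Let $F$ be a connected undirected graph with at least one edge. Call $F$ *maintainable from $r$* if it has an orientation for which the network VMP with leader $r$ is solvable. As before, every vertex must have a directed path to $r$.

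The *circular chromatic number* $\chi_c(F)$ is the least circumference of a circle on which the vertices can be placed with adjacent vertices at distance at least $1$. It satisfies $\lceil\chi_c\rceil=\chi$ [19].

**Theorem 11.** Let all robots have input set $\mathcal U$, and let all links share a visibility set satisfying Assumption 3. For every vertex $r$, the graph $F$ is maintainable from $r$ if and only if
$$\chi_c(F)\le1+\Lambda.$$

*Proof:* If $I$ is empty, both statements fail. Let $I=[\lambda,\mu]$. We use the correspondence of [15,16,17], keeping track of the leader.

If $F$ is maintainable, reduce the numbers in Theorem 7(c) modulo $\lambda+\mu$. Adjacent vertices are then at circular distance at least $\lambda$. Hence $\chi_c(F)\le(\lambda+\mu)/\lambda$.

Conversely, take a placement $f$ in $\mathbb R/(\lambda+\mu)\mathbb Z$ with adjacent vertices at distance at least $\lambda$. For adjacent $k$ and $j$, let $w_{kj}\in[\lambda,\mu]$ represent $f(j)-f(k)$. Then $w_{kj}+w_{jk}=\lambda+\mu$. Let $s_j$ be the least $w$-weight of a walk from $r$ to $j$.

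On each edge, $s_j-s_k$ lies in $[-w_{jk},w_{kj}]$ and is congruent to $w_{kj}$ modulo $\lambda+\mu$. It is therefore an endpoint of that interval, so $|s_j-s_k|\in I$. Direct each edge from the larger value of $s$ to the smaller. Reversed shortest walks are directed paths to $r$, and Theorem 7(c) holds. ∎

**Corollary 12.** In the setting of Theorem 11:

1. The complete graph on $N\ge2$ robots is maintainable if and only if $N\le1+\Lambda$.
2. The ring of $2q+1$ robots is maintainable if and only if $\Lambda\ge1+1/q$.
3. All connected planar topologies are maintainable if and only if $\Lambda\ge3$.
4. For each fixed visibility set with $\Lambda>1$, deciding maintainability is NP-hard.

*Proof:* The first two graphs have $\chi_c=N$ and $\chi_c=2+1/q$ [19]. The third claim follows from the four colour theorem and the planarity of $K_4$.

For the last claim, we may assume connectivity, since joining components by bridges does not affect the inequality $\chi_c\le1+\Lambda$.

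If $\Lambda\ge2$, put $q=\lfloor1+\Lambda\rfloor\ge3$. Then $q$-colourable graphs are maintainable, and maintainable graphs are $(q+1)$-colourable. It is NP-hard to distinguish $q$-colourable graphs from graphs that are not $(2q-1)$-colourable [20].

If $1<\Lambda<2$, fix a maintainable odd ring. Graphs with a homomorphism to this ring are maintainable, and maintainable graphs are $3$-colourable. It is NP-hard to distinguish graphs with such a homomorphism from graphs that are not $3$-colourable [21]. ∎

### 4.2 Independent bounds on speed and turning rate

The design in [1] uses box-shaped input sets. In suitable units, such a set is
$$\mathcal U_V=[m,M]\times[-1,1],\qquad m=1-V,\quad M=1+V,\quad0\le V<1.$$
For the box visibility set, define
$$I_V=\{s\in(0,b]:\ m\sin s\ge d-a,\ \ M(1-\cos s)\le a,\ \ Ms\le d+a\}.$$
Let $\Lambda_V=\max I_V/\min I_V$, with $\Lambda_V=0$ if $I_V$ is empty.

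**Theorem 13.** Let all robots have input set $\mathcal U_V$, and let all links have the same box visibility set.

1. The network VMP is solvable if $\operatorname{imb}(G)\le\Lambda_V$.
2. It is solvable only if $\operatorname{imb}(G)\le\Lambda_0$.
3. Suppose that $I_V=[\lambda,\mu]$ is nonempty and
$$M(1-\cos\mu)=a,\qquad M\sin\mu\le m\cos\lambda.\tag{11}$$
Then it is solvable if and only if $\operatorname{imb}(G)\le\Lambda_V$.

The proof is in Appendix A. The first condition in (11) says that the width of the box is what limits the spacing.

### 4.3 Chains of more agile robots

We return to the chain of [1], in which robot $j$ watches robot $j-1$. The leader has input set $\mathcal U$. Each follower may now be given any input set $[m_j,M_j]\times[-\Omega_j,\Omega_j]$ with $m_j>0$. For $r\ge0$, the distance from the point $ir$ to the box footprint is
$$\delta(r)=\sqrt{(d-a)^2+(r-a)_+^2}.$$

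**Theorem 14 (Exact length of a chain).** Let all links have the same box visibility set, with $b=\pi/2$. A chain with $n$ followers is solvable for some choice of their input sets if and only if
$$\delta^{n}(0)\le1,$$
where $\delta^n$ is the $n$th iterate of $\delta$. This holds for all $n$ if and only if $I\ne\emptyset$.

The proof is in Appendix B. In this setting, either copies of the leader already form chains of every length, or no amount of agility does.

## 5 Numerical examples

The values below come from the closed formulas, not from simulations.

### 5.1 Camera-equipped vehicles

Take a turning radius of $5$ m, a field of view of $\pm30^\circ$, a working range from $1$ m to $4$ m, and $b=\pi/2$. By (4), $I=[2\arcsin0.1,\ 0.8]$ and $\Lambda\approx3.993$. Every connected planar topology is maintainable, whatever its size.

The complete graph on five robots is not maintainable. Yet five robots spaced $1$ m apart satisfy all ten constraints on a straight line and on every admissible circle. Checking steady motions alone would give the wrong answer.

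### 5.2 The scenarios of [1]

The leader in the basic scenario of [1] has $V=0.1$ and maximum turning rate $\pi/15$ rad/s. The box has $a=0.4$ m, $d=2$ m and $b=\pi/4$. In normalized units $I_V\approx[0.38153,\ 0.39280]$, and (11) holds. Copies of this leader can therefore maintain exactly the graphs of imbalance at most $\Lambda_V\approx1.0296$.

In the four-robot chain of [1], the speed bound $V$ grows from $0.02$ to $0.8$ along the chain. Take its first robot ($V=0.02$, turning rate $\pi/50$ rad/s) and its smallest box ($a=0.4$ m, $d=3$ m, $b=\pi/14$). Then $I_V\approx[0.1675,\ 0.2094]$. Starting in single file, any number of copies of that robot can form a chain, using any delay between $2.67$ s and $3.33$ s.

## 6 Conclusions and future work

For identical curvature-bounded vehicles with a common visibility set satisfying Assumption 3, one number decides network-wide visibility. It is compared with the imbalance when link directions are prescribed, and with the circular chromatic number when they are free. Whenever one link is feasible, all remaining obstructions come from cycles, and the number of robots is not itself a limit.

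We have not settled networks that mix heading-limited and range-limited links, nor the gap between $\Lambda_V$ and $\Lambda_0$ when (11) fails. Occlusions, collisions between unlinked robots and measurement errors are outside the model. Such additional difficulties leave the necessary conditions valid, but call for new constructions.

## Appendix A: Proof of Theorem 13

*Part 1.* By Lemma 2, choose $s_0=0$ and $s_j-s_k\in I_V$ on every link. Let robot $j$ repeat the leader's motion with time delay $s_j$, the leader's past being a straight line at unit speed. On a link with delay $s$,
$$p_{jk}=\int_0^sv(u)e^{i\vartheta(u)}\,du,\qquad|\vartheta(u)|\le u\le\pi/2.$$
Hence $m\sin s\le\operatorname{Re}p_{jk}\le Ms$, $|\operatorname{Im}p_{jk}|\le M(1-\cos s)$ and $|\beta_{jk}|\le s$. The relative pose lies in the box.

*The limit motions.* Suppose that the problem is solvable. Let the leader steer as in the test manoeuvre, but with speed $w(\theta_0)$, where
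$$w(\theta)=1+V\operatorname{sgn}\cos\theta.$$
Put
$$\Gamma(\theta)=\int_0^\theta w(u)e^{iu}\,du,\qquad\Phi(\theta)=M\theta-\operatorname{Re}\Gamma(\theta).$$
Replace (6) by $\ell_j=Mt-\operatorname{Re}z_j-\Phi(\theta_j)$. Then
$$\dot\ell_j=\big(w(\theta_j)-v_j\big)\cos\theta_j+(1-\omega_j)\Phi'(\theta_j).$$
The function $\Phi'=M-w\cos$ is continuous, periodic and nonnegative, and vanishes exactly on $2\pi\mathbb Z$. Both terms above are nonnegative, and both vanish for the leader.

Steps 1–3 of Theorem 7 now apply with one change. In Step 3 we also subtract $z_0(-2\pi N)$ from all positions. Differences of lags are unaffected, because $\Phi(\theta+2\pi)-\Phi(\theta)$ is constant.

In Step 2 we have $\operatorname{Re}p_{jk}\to\ell$ as $t\to+\infty$, so $\ell\le d+a$. In Step 3, constant lags force $v_j=w(\theta_j)$ almost everywhere, so
$$\theta_j=t-T_j,\qquad z_j=c_j+\Gamma(\theta_j).$$
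With $T=T_j-T_k$ and $c=c_k-c_j$, we obtain $|T|\le b$, $\ell=MT+\operatorname{Re}c$, and
$$p(\theta):=e^{-i\theta}c+\int_0^Tw(\theta+u)e^{iu}\,du\in P\quad\text{for all }\theta.$$

The midpoint of $p(\theta)$ and $p(\theta+\pi)$ is $\zeta(T)$, so $\zeta(T)\in P$. Therefore
$$0<T\le b,\qquad\sin T\ge d-a,\qquad1-\cos T\le a.\tag{12}$$
Since $T\le\pi/2$, we also have
$$p(\theta)=e^{-i\theta}c+M\zeta(T)\ \text{ for }-\tfrac\pi2\le\theta\le\tfrac\pi2-T,\qquad p(\tfrac\pi2)=-ic+m\zeta(T).\tag{13}$$

*Part 2.* Let $\lambda_0=\arcsin(d-a)\le T$. From $\operatorname{Re}p(0)\ge d-a$ we get
$$\ell\ge\sin\lambda_0+M(T-\sin T)\ge\lambda_0.$$
Let $\mu'=\max\{s\in[0,b]:1-\cos s\le a\}$. On every link, $T\in[\lambda_0,\mu']$ and $\ell\in[\lambda_0,d+a]$. One of these two intervals is $I_0$, and Lemma 2 gives $\operatorname{imb}(G)\le\Lambda_0$.

*Part 3.* Write $c=\xi+i\eta$ and put
$$\tau=T+\frac{\eta}{m\cos\lambda}.$$
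This is the difference across the link of the numbers $T_j-\operatorname{Im}c_j/(m\cos\lambda)$. By Lemma 2 it suffices to show that $\tau\in[\lambda,\mu]$.

The inequality $\operatorname{Re}p(\pi/2)\ge d-a=m\sin\lambda$ and the concavity of the sine give
$$\eta\ge m(\sin\lambda-\sin T)\ge m(\lambda-T)\cos\lambda.$$
Hence $\tau\ge\lambda$.

For the upper bound, let $g=a-M(1-\cos T)=M(\cos T-\cos\mu)$. Apply $\operatorname{Im}p(\theta)\le a$ in (13) at $\theta=0$, $-\pi/2$ and $\pi/2-T$. This gives
$$\eta\le g,\qquad\xi\le g,\qquad\eta\sin T-\xi\cos T\le g.$$
The last two inequalities imply $\eta\tan(T/2)\le g$. Thus $\kappa\eta\le g$ for every $\kappa\in[\tan(T/2),1]$.

Take $\kappa=M\sin\mu/(m\cos\lambda)$, which is at most $1$ by (11). By (11) and (12), $\sin(T/2)\le\sqrt M\sin(\mu/2)$. Since $T,\mu\le\pi/2$,
$$\tan(T/2)\le\sqrt{2M}\sin(\mu/2)\le\sqrt M\sin\mu\le\kappa.$$
The concavity of the cosine now gives $\kappa\eta\le g\le M(\mu-T)\sin\mu$. This is $\tau\le\mu$. ∎

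## Appendix B: Proof of Theorem 14

*Necessity.* Let the leader drive forever on the unit circle centred at $0$. Put $r_j=\limsup_{t\to\infty}|z_j|$, so that $r_0=1$.

As a function of the length travelled, $|z_j|^2/2$ is bounded and $C^1$ on a half-line. Its derivative is $\operatorname{Re}(e^{-i\theta_j}z_j)$. There are therefore times tending to infinity along which this derivative tends to $0$ and $|z_j|\to r_j$.

Along a subsequence, the centre of the circle, seen in the frame of robot $j$, tends to $ir_j$ or to $-ir_j$. Robot $j-1$ lies in the footprint, so $r_{j-1}\ge\delta(r_j)$. Since $\delta$ is nondecreasing,
$$1\ge\delta^n(r_n)\ge\delta^n(0).$$

*Sufficiency.* Set $r_n=\min(a,d-a)$ and $r_{j-1}=\delta(r_j)$. Then
$$0<r_n\le\dots\le r_0=\delta^n(0)\le1.$$
We construct the motions in order, keeping the curvature of robot $j$ at most $1/r_j$. The leader satisfies this bound. Initially all robots and their trails lie on one line.

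Write $r=r_j$ and $R=r_{j-1}$, and put
$$\psi_1=\arccos(r/R),\qquad\psi_2=\arcsin\big((d-a)/R\big),\qquad l=R\sin\psi_1.$$
Since $R\cos\psi_2=(r-a)_+<r$, we have $0\le\psi_1<\psi_2\le\pi/2$.

Take the point on the predecessor's trail that lies a length $R(\psi_2-\psi_1)$ behind it. Let robot $j$ move as a trailer towed from this point by a rod of length $l$. If $l=0$, the robot occupies the point itself.

For $l>0$, let $\psi$ be the angle from the rod to the trail. With respect to length along the trail,
$$\psi'=\kappa-\frac{\sin\psi}{l},\qquad|\kappa|\le\frac1R,$$
where $\kappa$ is the trail's curvature. Since $\sin\psi_1/l=1/R$, the interval $|\psi|\le\psi_1$ is invariant. Hence the robot's curvature satisfies $|\tan\psi|/l\le1/r$. Its speed is that of its predecessor multiplied by $\cos\psi\in[r/R,1]$. Its inputs therefore lie in a box of the permitted form.

In the frame of robot $j$, the relevant part of the trail starts at the point $l$. After a length $u$, its heading has modulus at most $\psi_1+u/R\le\psi_2$. The predecessor's relative pose thus satisfies $|\beta|\le\pi/2$ and
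$$\begin{aligned}\operatorname{Re}p&\ge l+R(\sin\psi_2-\sin\psi_1)=d-a,\\ |\operatorname{Im}p|&\le R(\cos\psi_1-\cos\psi_2)\le a,\\ \operatorname{Re}p&\le d-a+R\int_{\psi_1}^{\psi_2}(1-\cos u)\,du\le d.\end{aligned}$$
The last step uses $1-\cos u\le\sin u$ on $[0,\pi/2]$. The link is maintained.

*Unbounded length.* If $\delta(1)\le1$, all iterates $\delta^n(0)$ are at most $1$. If $\delta(1)>1$, then each iteration inside $[0,1]$ gains at least $\delta(1)-1$, because $\delta(r)-r$ is nonincreasing. The iterates then eventually exceed $1$.

Finally, $\delta(1)\le1$ means that $\lambda=\arcsin(d-a)$ exists and satisfies $1-\cos\lambda\le a$. In that case $\lambda\le\sin\lambda+1-\cos\lambda\le d$. By (4), the condition $\delta(1)\le1$ is therefore equivalent to $I\neq\emptyset$. ∎
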